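\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{SAR models with unrestricted spatial coefficients and an i.i.d.\ covariate: root-$N$ inference on the slope from one cross-section}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies spatial autoregressive (SAR) models in which each of $n$ regions has its own spatial coefficient in each of $T$ periods, so that $N=nT$ observations come with $N$ unknown coefficients. These are arbitrary in a compact subinterval of $(-1,1)$. Contiguity is symmetric with a bounded number of neighbors, and sixteenth moments are bounded. One covariate is i.i.d., with known first four moments and a slope bounded away from zero and infinity.
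When this covariate takes at least three values and is independent of the innovations, a closed-form estimator of the slope has mean squared error of order $1/N$, even for $T=1$. The innovations may have any pattern of variances and correlations. Under the same conditions, tests of homogeneity and, for $T\ge2$, of stability over time attain the minimax separation rate $N^{-1/4}$.
A converse is also proved. If the innovations are only known to have zero conditional mean and weak conditional correlation, the order $1/N$ is attainable exactly when the nullity of the weight matrix is proportional to $N$. On the square grid the minimax mean squared error is then of order $(\log N)/N$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Spatial autoregressive (SAR) models \citep{cliff,anselin} explain the response of a region by its covariates and by the responses of its neighbors. With one covariate, the usual specification is
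\begin{equation}
y_i=\rho\sum_{k=1}^n w_{ik}y_k+\beta x_i+\epsilon_i ,
\end{equation}
where the $w_{ik}$ are known weights and a single coefficient $\rho$ describes the whole map. The slope $\beta$ is the effect of the covariate before any spatial feedback takes place.

\citet{cruz} let each region $k$ act on its neighbors through its own coefficient $\rho_k$. They study this model in a panel with $n$ fixed and $T\to\infty$, because a cross-section has fewer observations than parameters. They leave the construction of a test of spatio-temporal heterogeneity to future work.

Other work on specific coefficients also relies on replication or on restrictions. \citet{dou} and \citet{aquaro} attach the coefficient to the region that receives the influence, and require $T\to\infty$. \citet{masten} identifies distributions of random coefficients from many independent small systems. For a single network, \citet{peng} imposes sparsity, while \citet{wu} take the coefficients to be parametric functions of observed attributes and test homogeneity within that family. \citet{lilunde} leave the coefficients nonparametric on a random graph, but their target is the mean response. \citet{cen} allow time variation in coefficients shared by all regions, and \citet{cai} test for the absence of spillovers.

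None of these works gives root-$N$ inference on $\beta$ when each of the $N=nT$ observations has its own free spatial coefficient. This is an incidental parameter problem \citep{neyman} with one observation per incidental parameter. The present paper treats it for symmetric contiguity of bounded degree, an i.i.d.\ covariate with known first four moments, and a slope bounded away from zero (Assumption~\ref{as}). Three results are obtained.
\begin{enumerate}
\item If the covariate takes at least three values and is independent of the innovations, an explicit ratio estimates $\beta$ at the rate $N^{-1/2}$ on every such map (Theorem~\ref{main}). A variant allows binary covariates and variances that depend on a region's own covariate. It requires independent innovations and nonnegative coefficients that are not negligible on average (Theorem~\ref{white}).
\item The conditional mean restriction on which instrumental variable methods rest gives this rate only on maps whose weight matrix has nullity proportional to $N$ (Theorem~\ref{converse}). On the square grid it gives exactly $\sqrt{(\log N)/N}$ (Theorem~\ref{grid}).
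\item Under the conditions of Theorem~\ref{main}, the test requested by \citet{cruz} is constructed and its separation rate $N^{-1/4}$ is shown to be optimal (Theorem~\ref{test}).
\end{enumerate}

Squared responses have long been used to learn second moments of random coefficients \citep{hildreth,breusch}. Moment conditions free of incidental parameters are also familiar when units are observed repeatedly \citep{chamberlain,bonhomme}. The new step is to let the symmetry of contiguity replace repetition. Eliminating a coefficient requires a $2\times2$ determinant of impacts, whereas second moments reveal only the corresponding permanent. Symmetry supplies one of the two products separately, and the determinant follows.

\section{SAR models with unrestricted spatial coefficients}

For $i=1,\dots,n$ and $t=1,\dots,T$, the model is
\begin{equation}\label{model}
y_{it}=\sum_{k=1}^n\rho_{kt}w_{ik}y_{kt}+\beta x_{it}+\epsilon_{it}.
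\end{equation}
The specification of \citet{cruz} has $\rho_{kt}=\rho_k$. A pair $j=(i,t)$ is called a \emph{cell}. Two cells are neighbors if they belong to the same period and their regions are contiguous. Let $A$ be the $N\times N$ adjacency matrix of the cells, $D=\diag(d_j)$ the matrix of degrees, and $\dist$ the graph distance. With $W=D^{-1}A$ and $P=\diag(\rho_j)$, the matrix form of Equation~\eqref{model} is
\begin{equation}
y=WPy+\beta x+\epsilon=R(\beta x+\epsilon),\qquad R=(I-WP)^{-1}.
\end{equation}

\begin{assumption}\label{as}
For fixed $\Delta\in\mathbb N$, $\bar\rho\in(0,1)$, $b\ge2$ and $L<\infty$:
\begin{enumerate}
\item $A$ is a symmetric $0$--$1$ matrix with zero diagonal, and $1\le d_j\le\Delta$.
\item The $\rho_j$ are nonrandom with $|\rho_j|\le\bar\rho$, and $1/b\le|\beta|\le b$.
\item The $x_j$ are i.i.d.\ from a fixed law with mean $0$, variance $1$, known third and fourth moments $\mu_3,\mu_4$, and $\E x_j^{16}<\infty$.
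\item $\E\epsilon_j^{16}\le L$ for every $j$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as} is in force throughout. The letters $c$ and $C$ denote positive constants that depend only on $\Delta,\bar\rho,b,L$ and the law of $x_j$, and $\asymp$ means equality up to such constants. In lower bounds, $L$ is taken larger than a constant determined by $\Delta$ and that law. Limits are taken as $N\to\infty$ along any sequence of maps and parameters, so $T=1$ is allowed. For a vector $f$ indexed by the cells, $\bar f=N^{-1}\sum_jf_j$.

The matrix $S=D^{-1/2}AD^{-1/2}$ is symmetric and similar to $W$, so its eigenvalues lie in $[-1,1]$. Put $G=RW$. Then
\begin{equation}\label{basic}
R=I+GP,\qquad G=D^{-1/2}\widetilde GD^{1/2},\qquad \widetilde G=(I-SP)^{-1}S=S+SPS+\cdots .
\end{equation}
In particular, $DG$ is symmetric for every $P$.

\subsection{Innovations independent of the covariate}

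The first condition considered is:
\begin{quote}
(E1) The vector $\epsilon$ is independent of $x$, and $x_j$ takes at least three values.
\end{quote}
Beyond the moment bound, (E1) does not restrict the means, the variances $\sigma_{it}^2$ or the dependence of the innovations. Thus $\epsilon$ may contain fixed effects, common shocks and further covariates that are independent of $x$.

Under (E1), $\mu_4-\mu_3^2-1=\E(x_j^2-\mu_3x_j-1)^2>0$. Define the matrix $H$ by
\[
H_{jk}=x_jx_k\quad(j\ne k),\qquad H_{jj}=\frac{2(x_j^2-\mu_3x_j-1)}{\mu_4-\mu_3^2-1}.
\]
Checking monomials shows that $\E[p(x)H]$ is the Hessian of $p$ for every polynomial $p$ of degree at most two. For normal $x$ this is the identity behind the principal Hessian directions of \citet{kcli}. Hence, for fixed vectors $a_1,a_2$,
\begin{equation}\label{hess}
\E\big[(a_1^\top y)(a_2^\top y)H\mid\epsilon\big]=\beta^2R^\top(a_1a_2^\top+a_2a_1^\top)R .
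\end{equation}

The following estimation method is proposed, with $M=W$.
\begin{enumerate}
\item For each cell compute
\begin{equation}\label{uv}
u_j=y_j^2(HWM)_{jj}-y_j(My)_j(HW)_{jj},\qquad v_j=(My)_j(W^\top x)_j .
\end{equation}
\item Take $\hat\beta=\bar u/\bar v$, truncated to $[-2b,2b]$, and $\hat\beta=0$ if $\bar v=0$.
\item With $r_N=\lceil\sqrt{\log N}\rceil$, take $\hat V=V_N(u-\hat\beta v)$, where
\[
V_N(f)=\frac1N\Big|\sum_{\dist(j,k)\le r_N}f_jf_k\Big| .
\]
\end{enumerate}
The first two steps take $O(N)$ operations. The third is a network version of the usual robust variance estimator, as in \citet{kms}. The next lemma shows that all the spatial coefficients cancel from the ratio of expectations.

\begin{lemma}\label{identity}
Let $M$ have zero diagonal, let $DM$ be symmetric, and put $g_j=(MG)_{jj}$. Under (E1), for every real $\beta$ and every cell $j$,
\[
\E(u_j\mid\epsilon)=\beta^2g_j,\qquad \E(v_j\mid\epsilon)=\beta g_j .
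\]
\end{lemma}
\begin{proof}
The second equality follows from $\E(yx^\top\mid\epsilon)=\beta R$. By Equation~\eqref{hess},
\[
\E(u_j\mid\epsilon)=\beta^2\big[2R_{jj}(GM)_{jj}-R_{jj}(MG)_{jj}-(MR)_{jj}G_{jj}\big].
\]
Since $DG$ and $DM$ are symmetric, $G_{jk}M_{kj}=M_{jk}G_{kj}$, and so $(GM)_{jj}=g_j$. By Equation~\eqref{basic}, $R_{jj}=1+\rho_jG_{jj}$ and $(MR)_{jj}=\rho_jg_j$. The bracket is therefore $(1+\rho_jG_{jj})g_j-\rho_jg_jG_{jj}=g_j$.
\end{proof}

Coefficients of opposite signs might be expected to make the denominator vanish. This never happens.

\begin{lemma}\label{relevance}
$\tr(WG)\ge\frac12\tr(W^2)\ge N/(2\Delta)$.
\end{lemma}
\begin{proof}
The derivative of $\widetilde G$ with respect to $P$ in the direction $\dot P$ is $\widetilde G\dot P\widetilde G$, which is positive semidefinite when $\dot P$ is. Integrating from $-\bar\rho I$ to $P$ and from $P$ to $\bar\rho I$ gives
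\[
S(I+\bar\rho S)^{-1}\preceq\widetilde G\preceq S(I-\bar\rho S)^{-1}.
\]
Split $S=S_+-S_-$ into its positive and negative parts. Use the left bound with $S_+$ and the right bound with $S_-$. Summing over the eigenvalues $\lambda$ of $S$,
\[
\tr(WG)=\tr(S\widetilde G)\ge\sum_\lambda\frac{\lambda^2}{1+\bar\rho|\lambda|}\ge\frac12\sum_{j,k}\frac{A_{jk}}{d_jd_k}\ge\frac N{2\Delta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
If Assumption~\ref{as} and (E1) hold, then:
\begin{enumerate}
\item $\E(\hat\beta-\beta)^2\le C/N$ for all $n$ and all $T\ge1$.
\item If $1/\hat V=O_p(1)$, then $\sqrt N\,\bar v\,(\hat\beta-\beta)/\hat V^{1/2}\xrightarrow{d}\mathcal N(0,1)$.
\item The condition $1/\hat V=O_p(1)$ holds if the pairs $(x_j,\epsilon_j)$ are independent and $\Var(\epsilon_j\mid x_j)$ is bounded away from zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $f_j=u_j-\beta v_j$ and $c_1=1/(2\Delta b)$. By Lemmas~\ref{identity} and~\ref{relevance}, $\E(f_j\mid\epsilon)=0$ and $|\E(\bar v\mid\epsilon)|\ge c_1$. Lemma~\ref{local}(a) in \ref{appA} gives $\E\bar f^2\le C/N$ and $\Pr(|\bar v|<c_1/2)\le C/N$. On this event $|\hat\beta-\beta|\le3b$, and outside it $|\hat\beta-\beta|\le2|\bar f|/c_1$. This proves item~1.

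With probability tending to one there is no truncation, and then $\bar v(\hat\beta-\beta)=\bar f$. A ball of radius $r_N$ has $N^{o(1)}$ cells, so $\hat V-V_N(f)=O_p(N^{-1/2+o(1)})$. Item~2 now follows from Lemma~\ref{local}(b). Item~3 is proved in \ref{appA}.
\end{proof}

The order $1/N$ is optimal, since it is optimal in the linear regression obtained when $P=0$ is known. Ordinary regression of $y$ on $x$ estimates the direct impact $\beta\tr(R)/N$ instead. Dividing it by $\hat\beta$ therefore measures the average feedback.

Two parts of Assumption~\ref{as} can be relaxed as far as the rate is concerned. First, $\bar u$ and $\bar v$ are finite combinations of $O_p(1)$ averages whose coefficients are smooth in the first four moments of the covariate. Using sample moments thus preserves $\hat\beta-\beta=O_p(N^{-1/2})$, although it changes the standard error. Second, item~1 holds for any symmetric nonnegative $A$ with zero diagonal, provided that its row sums have bounded ratios and $\tr(W^2)\ge cN$. The proof is unchanged, with $\kappa=\bar R+W\bar R+W^\top+(W^2)^\top$ in \ref{appA}.

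The method also applies when the coefficient belongs to the receiving region, as in \citet{aquaro}.

\begin{corollary}
Theorem~\ref{main} holds in the model $y=PWy+\beta x+\epsilon$ if the first term of $u_j$ is replaced by $y_j(W^2y)_jH_{jj}$.
\end{corollary}
\begin{proof}
Now $R=(I-PW)^{-1}=I+PG$ and $WR=G$, with $G$ as in Equation~\eqref{basic}. With $g_j=(WG)_{jj}=(GW)_{jj}$, Equation~\eqref{hess} gives
\[
\E(u_j\mid\epsilon)=\beta^2[2R_{jj}g_j-R_{jj}g_j-G_{jj}\rho_jg_j]=\beta^2g_j .
\]
Also $\E(v_j\mid\epsilon)=\beta g_j$. The rest of the proof is the same.
\end{proof}

\subsection{Innovations whose variance depends on the covariate}

Condition (E1) excludes a binary covariate and variances that change with the covariate. Both are allowed by:
\begin{quote}
(E2) The pairs $(x_j,\epsilon_j)$ are independent, and $\E(\epsilon_j\mid x_j)=\E\epsilon_j$.
\end{quote}
Let $\mathcal O$ be the set of cells that have two neighbors not adjacent to each other.

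\begin{theorem}\label{white}
Suppose that:
\begin{enumerate}
\item Assumption~\ref{as} and (E2) hold.
\item All $\rho_j\ge0$, and $\sum_{j\in\mathcal O}\rho_j\ge\eta N$ for a fixed $\eta>0$.
\item In Equation~\eqref{uv}, $M_{jk}=(W^2)_{jk}$ if $\dist(j,k)=2$, and $M_{jk}=0$ otherwise.
\end{enumerate}
Then the conclusions of Theorem~\ref{main} hold, with $C$ depending also on $\eta$.
\end{theorem}
\begin{proof}
Since $W_{jj}=(WM)_{jj}=0$, the diagonal of $H$ does not occur in Equation~\eqref{uv}. Put $z=\beta x+\epsilon$. For $j\ne k$, $\E(z_lz_mx_jx_k)$ equals $\beta^2$ if $\{l,m\}=\{j,k\}$ and is zero otherwise. So the off-diagonal part of Equation~\eqref{hess} holds unconditionally, and so does Lemma~\ref{identity}. Moreover, $G\ge WPW$ entrywise, whence
\[
\tr(MG)\ge\Delta^{-4}\sum_{j\in\mathcal O}\rho_j\ge\Delta^{-4}\eta N .
\]
The proof of Theorem~\ref{main} now applies without conditioning on $\epsilon$.
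\end{proof}

Both estimators are quadratic in $y$. Instrumental variable estimators, such as the robust estimator that \citet{cruz} adapt from \citet{kp}, use only the conditional mean. To determine what can be learned in that way, consider:
\begin{quote}
(E3) $\E(\epsilon\mid x)=0$ and $\Var(\epsilon\mid x)\preceq\diag(s_1,\dots,s_N)$, where $\E s_j^2\le L$.
\end{quote}
Here the conditional covariances may depend on $x$, and the $s_j$ are functions of $x$. For a given map, let
\[
\mathcal R_N=\inf_{\tilde\beta}\sup\E(\tilde\beta-\beta)^2 .
\]
The infimum is over all estimators. The supremum is over all $\beta$, $P$ and innovations that satisfy Assumption~\ref{as} and (E3).

\begin{theorem}\label{converse}
Let $\nu=\dim\ker W$. For all sufficiently large $N$,
\[
\frac{c}{\nu+N/\log\log N}\le\mathcal R_N\le\frac C\nu .
\]
In particular, $\mathcal R_N=O(1/N)$ along a sequence of maps if and only if $\liminf\nu/N>0$.
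\end{theorem}
\begin{proof}
See \ref{appB}.
\end{proof}

Under (E3), then, the root-$N$ rate requires that a fixed linear filter remove the spatial term from a positive fraction of the data. Theorem~\ref{main} needs no such filter.

\section{Spatio-temporal heterogeneity tests}

Let $\rho_{\cdot\cdot}$ be the average of all the coefficients and $\rho_{i\cdot}$ the time average for region $i$. Define
\[
\tau_1^2=\frac1N\sum_{i,t}(\rho_{it}-\rho_{\cdot\cdot})^2,\qquad \tau_2^2=\frac1N\sum_{i,t}(\rho_{it}-\rho_{i\cdot})^2 .
\]
The hypothesis $\tau_1=0$ is the usual SAR model. The hypothesis $\tau_2=0$ is the model of \citet{cruz}, which has $n$ free spatial coefficients. In both cases the alternative is Equation~\eqref{model}.

Let $B_j=\{k:1\le\dist(j,k)\le2\}$ and $Y_j=\frac12\sum_{k\in B_j}y_k^2$, and put
\[
F_{j,0}=Y_j(W^\top HW)_{jj},\qquad F_{j,1}=Y_j(HW)_{jj},\qquad F_{j,2}=Y_jH_{jj}.
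\]
Since $R_{kj}=\rho_jG_{kj}$ for $k\ne j$, under (E1) Equation~\eqref{hess} gives
\begin{equation}\label{powers}
\E(F_{j,p}\mid\epsilon)=\omega_j\rho_j^{\,p}\quad(p=0,1,2),\qquad \omega_j=\beta^2\sum_{k\in B_j}G_{kj}^2 .
\end{equation}
It is shown in \ref{appC} that $\omega_j\asymp1$. The proposed statistics are
\[
Q_1=\bar F_0\bar F_2-\bar F_1^2,\qquad
Q_2=\frac1{N(T-1)}\sum_i\sum_{t\ne t'}\big(F_{it,0}F_{it',2}-F_{it,1}F_{it',1}\big).
\]

\begin{theorem}\label{test}
Let Assumption~\ref{as} and (E1) hold. Let $\ell=1$ and $T\ge1$, or $\ell=2$ and $T\ge2$. For each $\alpha\in(0,\frac12)$ there are positive constants $C_\alpha,C'_\alpha,c_\alpha$, not depending on $n$, $T$ or the map, such that:
\begin{enumerate}
\item The test that rejects $\tau_\ell=0$ when $Q_\ell>C_\alpha N^{-1/2}$ has level at most $\alpha$. Its power is at least $1-\alpha$ whenever $\tau_\ell\ge C'_\alpha N^{-1/4}$.
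\item For large $N$, no test of level $\alpha$ has power at least $1-\alpha$ against all alternatives with $\tau_\ell\ge c_\alpha N^{-1/4}$. This remains true if $\beta=1$ is known and the innovations are i.i.d.\ standard normal.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{appC}.
\end{proof}

The critical value $C_\alpha$ depends on the bounds in Assumption~\ref{as}. For the hypothesis $\tau_1=0$, a normal critical value is available.

\begin{corollary}\label{ztest}
Under Assumption~\ref{as} and (E1), let $\hat\rho=\bar F_1/\bar F_0$, $h_j=F_{j,2}-2\hat\rho F_{j,1}+\hat\rho^2F_{j,0}$ and $Z=\sqrt N\,\bar h/V_N(h)^{1/2}$. If $\tau_1=0$ and $1/V_N(h)=O_p(1)$, then $Z\xrightarrow{d}\mathcal N(0,1)$. If $N^{1/4}\tau_1\to\infty$, then $Z\to\infty$ in probability.
\end{corollary}
\begin{proof}
See \ref{appC}.
\end{proof}

\section{Application to the regular grid}

The simulations of \citet{cruz} use a square grid with rook contiguity. On this map the cost of using only the conditional mean can be found up to constants.

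\begin{theorem}\label{grid}
Let Assumption~\ref{as} hold on the $m\times m$ rook grid, with $T=1$ and $N=m^2$ large. The minimax mean squared error for $\beta$ is of order $1/N$ under (E1). Under (E3) it is
\[
\mathcal R_N\asymp\frac{\log N}{N}.
\]
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{main}, together with the regression lower bound at $P=0$.

For the upper bound under (E3), let $e_k$ denote the basis vectors. For each $j$ at distance more than $r+1$ from the boundary, let row $j$ of $\Pi$ be the alternating diagonal
\[
\sum_{|s|\le r}(-1)^se_{j+(s,s)}^\top ,
\]
and let the other rows be zero. Consecutive terms cancel after multiplication by $W$. Hence row $j$ of $\Pi W$ is supported on four cells at distance $2r+1$ from $j$, and $|\tr(\Pi WPR)|\le CN\bar\rho^{2r}$. Take $r=\lceil\log N/\log(1/\bar\rho)\rceil$. Then $\tr\Pi\ge N/2$ and $\|\Pi\|_F^2\le(2r+1)N$, so Inequality~\eqref{filter} in \ref{appB} gives $\mathcal R_N\le C(\log N)/N$.

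For the lower bound, note that away from the boundary $S$ is a convolution. Its Fourier symbol is $\cos\theta_1\cos\theta_2$, where $\theta_1$ and $\theta_2$ are the half-sum and half-difference of the two frequencies. Define the even polynomial $\phi$ of degree $2r$ by
\[
\phi(\cos\theta)=\frac1{2r+1}\sum_{|s|\le r}(-1)^s\cos(2s\theta).
\]
Then $\phi(0)=1$, $|\phi|\le1$ on $[-1,1]$, and $\phi(\cos\theta_1)$ and $\phi(\cos\theta_2)$ have mean square $1/(2r+1)$. The polynomial $\psi(t)=(1-\phi(t))/t$ is odd, and $|\psi|\le4r^2$ on $[-1,1]$ by Markov's inequality for polynomials.

Because $\psi$ is odd, $\psi(\cos\theta_1)\psi(\cos\theta_2)$ is the symbol of a symmetric convolution on $\mathbb Z^2$ of range less than $2r$. Let $U$ be its restriction to the grid, so that $\|U\|\le16r^4$. Away from the boundary, $I-SU$ has symbol
\[
1-\big(1-\phi(\cos\theta_1)\big)\big(1-\phi(\cos\theta_2)\big).
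\]
By Parseval's identity, each of its columns at distance more than $2r+2$ from the boundary has squared norm at most $C/r$. Each of the other $O(r\sqrt N)$ columns has squared norm at most $Cr^8$. With $r=\lfloor\frac12c_0\log N\rfloor$ and $c_0$ as in Lemma~\ref{lower}, this gives $\|I-SU\|_F^2\le CN/\log N$. That lemma completes the proof.
\end{proof}

\section{Conclusions}

Having more spatial coefficients than can be estimated does not prevent inference at the parametric rate. With symmetric contiguity of bounded degree and an informative i.i.d.\ covariate satisfying (E1), one cross-section gives the slope at the rate $N^{-1/2}$ and detects heterogeneity at the optimal rate $N^{-1/4}$. Two periods suffice to test whether specific coefficients are stable. The conditional mean restriction (E3) gives the rate $N^{-1/2}$ only when the nullity of the weight matrix is proportional to $N$.

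The results need a random covariate on which the coefficients do not depend, so they do not cover a fixed design. Individual coefficients are not estimated, and no numerical study has been made. It remains open whether the root-$N$ rate holds for nonsymmetric contiguity, or under (E2) with coefficients of both signs.

\appendix

\section{Limit theory for local statistics}\label{appA}

Let $\mathcal F$ be a $\sigma$-field given which the pairs $(x_j,\epsilon_j)$ are independent. One may take $\sigma(\epsilon)$ under (E1) and the trivial $\sigma$-field under (E2). A subscript $*$ denotes conditioning on $\mathcal F$, while the norms $\|\cdot\|_p$ are unconditional. A ball of radius $r$ has at most $(\Delta+1)^r$ cells.

\begin{lemma}\label{local}
Let $f_j$ be a polynomial of degree at most four, with bounded nonrandom coefficients, in the $x_k,y_k$ with $\dist(j,k)\le3$. Put $V=N\Var_*\bar f$.
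\begin{enumerate}
\item[(a)] $\E V\le C$.
\item[(b)] If $\E_*f_j=0$ for all $j$, then $V_N(f)-V\to0$ in probability. If also $1/V=O_p(1)$, then $\sqrt N\bar f/V^{1/2}\xrightarrow{d}\mathcal N(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Entrywise, $|R|\le\bar R=\sum_{s\ge0}\bar\rho^sW^s$. The row sums of $W^s$ are one, and its column sums are at most $\Delta$ because $DW^s$ is symmetric. Put
\[
\kappa_{jm}=\sum_{k:\,\dist(j,k)\le3}\bar R_{km}.
\]
For every $r\ge0$, the row and column sums of $\kappa$ over pairs with $\dist(j,m)\ge r$ are at most $C\bar\rho^r$.

Let $\nabla_mf$ be $f$ minus its value after $(x_m,\epsilon_m)$ is replaced by a conditionally independent copy. Since $\|y_k\|_{16}\le C$ and $\|\nabla_my_k\|_{16}+\|\nabla_mx_k\|_{16}\le C\bar R_{km}$, H\"older's inequality gives
\begin{equation}\label{influence}
\|f_j\|_4\le C,\qquad\|\nabla_mf_j\|_4\le C\kappa_{jm}.
\end{equation}
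When the pairs are revealed one at a time, the $m$-th martingale difference of $f$ is a conditional expectation of $\nabla_mf$. This yields the Efron--Stein type inequality
\begin{equation}\label{es}
\E|\Cov_*(f,f')|\le\sum_m\|\nabla_mf\|_2\|\nabla_mf'\|_2 .
\end{equation}
Thus $\E|\Cov_*(f_j,f_k)|\le C(\kappa\kappa^\top)_{jk}$. If $\dist(j,k)\ge r$, every $m$ is at distance at least $r/2$ from $j$ or from $k$. The sum over such pairs is therefore at most $CN\bar\rho^{r/2}$. Taking $r=0$ proves (a).

For (b), write $r=r_N$ and let $V'$ be $V_N(f)$ without the absolute value. The last bound gives $\E|\E_*V'-V|\le C\bar\rho^{r/2}$. By \eqref{influence}, $\|\nabla_mV'\|_2\le C(\Delta+1)^r/N$, so $\E\Var_*V'\le N^{-1+o(1)}$ by \eqref{es}. This proves the first claim.

Let $\tilde f_j$ be the expectation of $f_j$ given $\mathcal F$ and the pairs within distance $r$ of $j$. Resampling the other pairs one at a time shows that $\|f_j-\tilde f_j\|_2\le C\bar\rho^r$. With Jensen's inequality, it follows that
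\[
\|\nabla_m(f_j-\tilde f_j)\|_2\le C\min(\kappa_{jm},\bar\rho^r).
\]
By \eqref{es}, for every fixed $s$,
\[
\frac1N\E\Big(\sum_j(f_j-\tilde f_j)\Big)^2\le C\big((\Delta+1)^s\bar\rho^r+\bar\rho^s\big)^2 .
\]
The left side thus tends to zero, and it suffices to treat $\sum_j\tilde f_j$.

The following bound is used \citep[Section 3]{ross}. Let $X_j$ be centered variables, each independent of the collection of all variables outside a set of at most $q$ indices, and let $\sigma^2=\Var\sum_jX_j$. Then the Wasserstein distance from $\sum_jX_j/\sigma$ to $\mathcal N(0,1)$ is at most
\[
\frac{q^2}{\sigma^3}\sum_j\E|X_j|^3+\frac{3q^{3/2}}{\sigma^2}\Big(\sum_j\E X_j^4\Big)^{1/2}.
\]
Apply it given $\mathcal F$ to $X_j=\tilde f_j$, with $q=(\Delta+1)^{2r}=N^{o(1)}$. Both sums are $O_p(N)$, and $\sigma^2/N=V+o_p(1)$. The bound is therefore $O_p(N^{-1/2+o(1)})$.
\end{proof}

\begin{proof}[Proof of item 3 of Theorem~\ref{main}]
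The argument also covers Theorem~\ref{white}. Take $\mathcal F$ trivial. Let $\Phi=\sum_j(u_j-\beta v_j)$, $\tilde\epsilon_m=\epsilon_m-\E\epsilon_m$ and $\sigma_m^2=\Var(\epsilon_m\mid x_m)$. As a function of $\tilde\epsilon_m$,
\[
\Phi=\Phi_0+\Phi_1\tilde\epsilon_m+\Phi_2\tilde\epsilon_m^2 ,
\]
where $\Phi_2$ is a linear combination of the entries of $H$ that occur in Equation~\eqref{uv}.

Now $\E(\Phi_2x_m\tilde\epsilon_m^3/\sigma_m^2)=0$. Under (E1) this holds because $\E(x_mH)=0$. In Theorem~\ref{white} it holds because each entry $x_jx_k$ has a centered factor independent of the rest of the product. Consequently,
\[
\E(\Phi x_m\tilde\epsilon_m/\sigma_m^2)=\E(x_m\Phi_1)=\E(x_m\,\partial\Phi/\partial\epsilon_m).
\]
The sum over $m$ is the derivative at $s=0$ of the mean of $\Phi$ when the true slope is $\beta+s$. By Lemma~\ref{identity} that mean is $s(\beta+s)\tr(MG)$. The Cauchy--Schwarz inequality gives
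\[
cN^2\le\beta^2\tr(MG)^2\le\E\Phi^2\sum_m\E(x_m^2/\sigma_m^2).
\]
The last sum is $O(N)$, so $V=\E\Phi^2/N$ is bounded away from zero. Finally, $\hat V-V\to0$ in probability.
\end{proof}

\section{Proof of Theorem \ref{converse}}\label{appB}

For a nonrandom matrix $\Pi$ with $\tr\Pi\ne0$, let $\tilde\beta=x^\top\Pi y/\tr\Pi$. Since $R=I+WPR$, its bias under (E3) is $\beta\tr(\Pi WPR)/\tr\Pi$. Put $B=\Pi R$, so that $\|B\|_F\le C\|\Pi\|_F$. Then $\Var(x^\top Bx)\le C\|B\|_F^2$ and
\[
\E(x^\top B\epsilon)^2\le\sum_j\|s_j\|_2\,\|(B^\top x)_j\|_4^2\le C\|B\|_F^2 .
\]
Therefore
\begin{equation}\label{filter}
\E(\tilde\beta-\beta)^2\le C\,\frac{\tr(\Pi WPR)^2+\|\Pi\|_F^2}{(\tr\Pi)^2}.
\end{equation}
The orthogonal projection onto $\ker W^\top$ has $\Pi W=0$ and $\tr\Pi=\|\Pi\|_F^2=\nu$. This proves the upper bound.

For the lower bound, write
\begin{equation}\label{K}
R=D^{-1/2}\big(I+SK(P)\big)D^{1/2},\qquad K(P)=P+PSP+PSPSP+\cdots .
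\end{equation}
The next lemma shows that every symmetric matrix that is small and decays fast enough is an average of matrices $K(P)$.

\begin{lemma}\label{mixing}
There is $\vartheta\in(0,1)$, depending only on $\Delta$ and $\bar\rho$, with the following property. If $\Theta$ is symmetric and $|\Theta_{jk}|\le\vartheta^{\dist(j,k)+1}$, there is a random $P$, independent of $x$ and with $|\rho_j|\le\min(\bar\rho,\frac12)$, such that
\[
\E K(P)=\Theta,\qquad \Var(Rx\mid x)\preceq\diag(s_1,\dots,s_N).
\]
Here $\E s_j^2$ is bounded in terms of $\Delta$ and $\mu_4$.
\end{lemma}
\begin{proof}
Put $a=\min(\bar\rho,\frac12)$, $\lambda=a/(2\Delta)$, $q=(\Delta+1)^{-12}$ and $\vartheta=\lambda q$. For each unordered pair $\{j,k\}$ in one component, including $j=k$, fix a shortest path $\gamma$ from $j$ to $k$. Let $|\gamma|$ be its number of cells.

\emph{Step 1: one path.} Let $P_\gamma$ equal $\pm a$ at $j$, $a$ on the rest of $\gamma$, and zero elsewhere. Number the cells of $\gamma$ as $1,\dots,l$. A shortest path has no chords. So $K^\gamma=K(P_\gamma)$ vanishes outside $\gamma\times\gamma$, where it is the inverse of a tridiagonal matrix with diagonal $1/\rho_i$ and off-diagonal entries $-S_{i,i+1}\in[-1,-1/\Delta]$.

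Put $m_l=\rho_l$ and $m_i=(1/\rho_i-S_{i,i+1}^2m_{i+1})^{-1}$. By induction, $m_i$ has the sign of $\rho_i$ and $a/2\le|m_i|\le1$. Gaussian elimination gives
\[
K^\gamma_{11}=m_1,\qquad K^\gamma_{h,i+1}=K^\gamma_{hi}\,S_{i,i+1}\,m_{i+1}\quad(h\le i<l),
\]
and the same holds with the path reversed. Hence $K^\gamma_{jk}$ has the chosen sign, and for all $h,i\in\gamma$,
\begin{equation}\label{ratio}
|K^\gamma_{jk}|\ge\lambda^{|\gamma|},\qquad |K^\gamma_{hi}|\le\lambda^{\dist(h,i)-\dist(j,k)}|K^\gamma_{jk}| .
\end{equation}

\emph{Step 2: weights.} Treat the pairs in decreasing order of distance. For a pair $\{h,i\}$ with path $\gamma$, define the residual
\[
\Theta'_{hi}=\Theta_{hi}-\sum_{|\gamma'|>|\gamma|}p_{\gamma'}K^{\gamma'}_{hi}.
\]
Choose the sign in $P_\gamma$ and a weight $p_\gamma\ge0$ so that $p_\gamma K^\gamma_{hi}=\Theta'_{hi}$. No other chosen path with at most $|\gamma|$ cells contains both $h$ and $i$. Therefore $\sum_\gamma p_\gamma K^\gamma=\Theta$.

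At most $(s+1)\Delta^s\le(2\Delta)^s$ of the chosen paths with $|\gamma|+s$ cells contain $h$ and $i$. By \eqref{ratio} and induction,
\[
|\Theta'_{hi}|\le\vartheta^{|\gamma|}+\sum_{s\ge1}(2\Delta)^s\lambda^{-s}\,2\vartheta^{|\gamma|+s}\le2\vartheta^{|\gamma|},
\]
because $2\Delta q\le1/3$. Thus $p_\gamma\le2q^{|\gamma|}$.

\emph{Step 3: random selection.} Say that two sets of cells \emph{touch} if their distance is at most one. The paths are thinned in the manner of \citet{matern}. Propose each $\gamma$ independently with probability $(8\Delta)^{-|\gamma|}$. A proposed path survives if it touches no other proposed path with at most as many cells. Two survivors never touch.

The proposal probabilities of the paths touching $\gamma$ add up to at most
\[
(\Delta+1)|\gamma|\sum_{l\ge1}l\Delta^{l-1}(8\Delta)^{-l}\le|\gamma|/2 .
\]
Since $1-p\ge4^{-p}$ on $[0,\frac12]$, the path $\gamma$ survives with probability at least $(16\Delta)^{-|\gamma|}\ge p_\gamma$. Discard survivors independently, so that the final indicator $I_\gamma$ has mean exactly $p_\gamma$, and let $P=\sum_\gamma I_\gamma P_\gamma$. The series in Equation~\eqref{K} runs over walks inside the support of $P$. So $K(P)=\sum_\gamma I_\gamma K^\gamma$, and $\E K(P)=\Theta$.

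\emph{Step 4: covariance.} Let $l=\max(|\gamma|,|\gamma'|)$. The indicators $I_\gamma$ and $I_{\gamma'}$ are independent if the paths are more than $2l$ apart. Otherwise $|\Cov(I_\gamma,I_{\gamma'})|\le2q^l$, and both ends of $\gamma'$ lie within $4l$ of a fixed cell of $\gamma$. Hence
\[
c_\gamma:=\sum_{\gamma'}|\Cov(I_\gamma,I_{\gamma'})|\le\sum_{l\ge|\gamma|}2q^l(\Delta+1)^{8l}\le4(\Delta+1)^{-4|\gamma|}.
\]
By Equation~\eqref{K}, $Rx=x+\sum_\gamma I_\gamma\zeta_\gamma$ with $\zeta_\gamma=D^{-1/2}SK^\gamma D^{1/2}x$. This vector is supported on the cells touching $\gamma$. Since $\|K^\gamma\|\le1$, its squared length is at most $\Delta\sum_{k\in\gamma}x_k^2$. Therefore
\[
\Var(Rx\mid x)\preceq\sum_\gamma c_\gamma\zeta_\gamma\zeta_\gamma^\top\preceq\diag(s_j),\qquad s_j=\Delta\sum_{\gamma\text{ touching }j}c_\gamma\sum_{k\in\gamma}x_k^2 .
\]
At most $(\Delta+1)^{2l}$ paths with $l$ cells touch $j$, so $\|s_j\|_2$ is bounded.
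\end{proof}

\begin{lemma}\label{lower}
Let $c_0=1/(16\log(1/\vartheta))$. Let $U$ be symmetric, with $|U_{jk}|\le N^{1/8}$ and with $U_{jk}=0$ whenever $\dist(j,k)>c_0\log N$. Then, for large $N$,
\[
\mathcal R_N\ge\frac{c}{\|I-SU\|_F^2+\sqrt N}.
\]
\end{lemma}
\begin{proof}
Define $\delta>0$ by $\delta^{-2}=\Delta\|I-SU\|_F^2+\sqrt N$. For large $N$, $\delta|U_{jk}|\le N^{-1/8}\le\vartheta^{c_0\log N+1}$. Let $P$ be given by Lemma~\ref{mixing} for $\Theta=\delta U$, let $R=(I-WP)^{-1}$, and let $\xi\sim\mathcal N(0,I)$ be independent of $(P,x)$. Consider
\[
y=Rx+\xi\qquad\text{and}\qquad y'=(1+\delta)x+\big[(R-\E R)x+\xi\big].
\]
The law of $(x,y)$ is a mixture over $P$ of models with slope $1$ and innovations $(I-WP)\xi$. The law of $(x,y')$ is a model with slope $1+\delta$, all spatial coefficients zero, and the bracket as innovations. Both kinds of innovations satisfy (E3), the second by Lemma~\ref{mixing}. Their sixteenth moments are bounded because the rows of $|R|$ and of $|I-WP|$ sum to at most $2$.

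Given $(P,x)$, the two responses are normal with covariance $I$. Their means differ by $\delta D^{-1/2}(I-SU)D^{1/2}x$. The Kullback--Leibler divergence between the two laws of the data is thus at most $\frac12\Delta\delta^2\|I-SU\|_F^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Under one of the two laws, any estimator therefore errs by $\delta/2$ or more with probability at least $\frac14$. Hence $\mathcal R_N\ge\delta^2/16$.
\end{proof}

To finish the proof of Theorem~\ref{converse}, take $r=\lfloor\frac12c_0\log N\rfloor$ and
\[
U=S\sum_{l=0}^{r-1}(I-S^2)^l .
\]
Then $\|U\|\le r$, the range of $U$ is less than $2r$, and $I-SU=(I-S^2)^r$.

The small eigenvalues are counted by the determinant argument of \citet{luck}. The matrix $\Delta!\,W$ has integer entries, so the product of its nonzero eigenvalues is a nonzero integer. The moduli of the nonzero eigenvalues of $S$ are thus at most one and have product at least $(\Delta!)^{-N}$. It follows that at most $4N\log(\Delta!)/\log r$ of them are below $r^{-1/4}$. Therefore
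\[
\|I-SU\|_F^2\le\nu+\frac{4N\log(\Delta!)}{\log r}+Ne^{-2\sqrt r}\le\nu+\frac{CN}{\log\log N},
\]
and Lemma~\ref{lower} gives the lower bound. \qed

\section{Proofs of Theorem \ref{test} and Corollary \ref{ztest}}\label{appC}

\begin{proof}[Proof that $\omega_j\asymp1$]
The upper bound follows from $|R|\le\bar R$. For $k\ne j$, the equation $R=I+WPR$ gives $|R_{kj}|\le\bar\rho\max_l|R_{lj}|$, so this maximum is $|R_{jj}|$. Then $|R_{jj}-1|\le\bar\rho|R_{jj}|$, which forces $R_{jj}\ge\frac12$. For a neighbor $m$ of $j$, entry $(m,j)$ of $(I-WP)G=W$ reads
\[
G_{mj}-\sum_{k\ne j}W_{mk}\rho_kG_{kj}=W_{mj}(1+\rho_jG_{jj})=W_{mj}R_{jj}\ge\frac1{2\Delta}.
\]
Hence $\max_{k\in B_j}|G_{kj}|\ge1/(4\Delta)$, and $\omega_j\ge\beta^2/(16\Delta^2)$.
\end{proof}

\begin{proof}[Proof of item 1 of Theorem~\ref{test}]
Define
\begin{align*}
q_1&=\frac1{2N^2}\sum_{j,k}\omega_j\omega_k(\rho_j-\rho_k)^2,\\
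q_2&=\frac1{2N(T-1)}\sum_i\sum_{t,t'}\omega_{it}\omega_{it'}(\rho_{it}-\rho_{it'})^2 .
\end{align*}
Since $\omega_j\asymp1$, it follows that $q_\ell\asymp\tau_\ell^2$. By Equation~\eqref{powers}, $q_1$ is $Q_1$ with each average replaced by its mean. Lemma~\ref{local}(a) then gives $\E|Q_1-q_1|\le CN^{-1/2}$.

Given $\epsilon$, different periods are independent, so $\E(Q_2\mid\epsilon)=q_2$. Resampling one cell changes at most one factor in each product in $Q_2$. By \eqref{influence}, $\|\nabla_mQ_2\|_2\le CN^{-1}\sum_j\kappa_{jm}\le C/N$. By \eqref{es}, $\E(Q_2-q_2)^2\le C/N$.

In both cases $\Pr(|Q_\ell-q_\ell|>C\alpha^{-1}N^{-1/2})\le\alpha$, which gives the level and the power.
\end{proof}

\begin{proof}[Proof of item 2 of Theorem~\ref{test}]
Let $J$ be a maximal set of regions at pairwise distance at least three, so that $n/(1+\Delta^2)\le|J|\le n/2$. Let $\rho_{it}=\delta\chi_{it}$ for $i\in J$, with independent uniform signs $\chi_{it}$, and let all other coefficients be zero. This mixture is compared with $P=0$.

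Under both laws $y_j=x_j+\epsilon_j$ for each cell $j$ whose region is in $J$. Condition on $x$ and on these responses. Under the mixture, the vector of the $y_k-x_k$ over the neighbors $k$ of $j$ is $\mathcal N(\pm a_j,I)$, with $\|a_j\|^2\le\Delta\delta^2y_j^2$. Under $P=0$ it is $\mathcal N(0,I)$. These vectors are independent, and the remaining responses have the same law in both cases.

The chi-square divergence of one vector is $\cosh\|a_j\|^2-1$, so its Kullback--Leibler divergence is at most $\log\cosh\|a_j\|^2\le\|a_j\|^4/2$. The total is at most $CN\delta^4$. If $\delta$ is a small enough multiple of $N^{-1/4}$, the total variation distance is at most $\frac12-\alpha$.

Under the mixture, $\tau_1^2\ge c\delta^2$ always, because at least half of the coefficients are zero and a fixed fraction have modulus $\delta$. Also
\[
\tau_2^2=\frac{\delta^2}n\sum_{i\in J}(1-\chi_{i\cdot}^2),
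\]
where $\chi_{i\cdot}$ is the time average of the signs. For $T\ge2$, the average of $\chi_{i\cdot}^2$ over $J$ has mean $1/T\le\frac12$ and variance at most $2/(T^2|J|)\le C/N$. So $\tau_2^2\ge c\delta^2$ with probability $1-O(1/N)$. A test with the stated level and power would force a total variation distance of at least $1-2\alpha-O(1/N)$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ztest}]
Let $\rho^*=\sum_j\omega_j\rho_j/\sum_j\omega_j$, and let $f_j$ be $h_j$ with $\rho^*$ in place of $\hat\rho$. By Lemma~\ref{local}(a), $\hat\rho-\rho^*=O_p(N^{-1/2})$. Hence
\[
\bar h=\bar f-\bar F_0(\hat\rho-\rho^*)^2=\bar f+O_p(1/N),\qquad V_N(h)=V_N(f)+o_p(1).
\]
By Equation~\eqref{powers}, $f_j$ has conditional mean $m_j=\omega_j(\rho_j-\rho^*)^2$, and $\bar m\asymp\tau_1^2$. If $\tau_1=0$, Lemma~\ref{local}(b) gives the normal limit.

In general, Lemma~\ref{local} applied to $f_j-m_j$ gives $\bar f=\bar m+O_p(N^{-1/2})$ and $V_N(f-m)=O_p(1)$. Expanding the products shows that $V_N(f)=O_p(1+N^{o(1)}\tau_1^2)$. If $N^{1/4}\tau_1\to\infty$, then $\sqrt N\tau_1^2/(1+N^{o(1)}\tau_1)\to\infty$, and so $Z\to\infty$ in probability.
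\end{proof}

\end{document}
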